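# Deep Active Learning with Abstention: The First Layer Sets the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that may abstain can actively learn a neural network from a number of labels polylogarithmic in the target error. The cost moves to the abstention parameter $\gamma$. For networks of fixed size on $\mathbb R^d$, the known lower and upper bounds are roughly $\gamma^{-d/2}$ and $\gamma^{-d}$. We close this gap in high dimension. For deep networks with $m$ units in the first hidden layer, the minimax label complexity, the value function disagreement coefficient and the eluder dimension all equal $\gamma^{-(1-2^{-m}+o(1))d}$. The lower bound needs only one further unit, while the upper bound allows any Lipschitz map after the first layer. The upper bound comes from a new incidence theorem, which also gives the leading exponent in the minimal distance problem for points and flats of any fixed codimension.

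## 1 Introduction

We ask how many labels are needed to learn a neural network when the classifier may abstain at cost $1/2-\gamma$ (Chow, 1970). Abstention gives exponential savings in the target error $\epsilon$ without noise conditions (Puchkin and Zhivotovskiy, 2021; Zhu and Nowak, 2022b). Zhu and Nowak (2022a) extended these savings to neural networks. The dominant cost in their guarantee is its dependence on $\gamma$.

Two bounds on this dependence are available. Zhu and Nowak (2022a) bound the value function disagreement coefficient by $O(\gamma^{-d})$, using only Lipschitz continuity. This gives about $\gamma^{-(d+2)}$ labels for a fixed architecture with bounded weights. They also show that a single ReLU requires $\gamma^{-\Omega(d)}$ labels, by a packing argument whose exponent is about $d/2$. They leave a sharper analysis of the coefficient as an open direction.

In this paper, we determine the constant in front of $d$. It depends only on the width of the first hidden layer, and each additional unit in that layer halves its distance to $1$.

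### 1.1 Problem setting

The instance space is the Euclidean unit ball $\mathcal X=\mathbb B^d$, and $\eta(x)=\mathbb P(y=1\mid x)$. The learner draws any number of unlabeled points from an unknown marginal and chooses which labels to request. A classifier $h:\mathcal X\to\{0,1,\bot\}$ pays $1$ for a mistake and $1/2-\gamma$ for abstaining. Its *Chow's excess error* is its expected payment minus the Bayes error.

Let $Q(\mathcal F,\gamma,\epsilon)$ be the smallest label budget that achieves Chow's excess error at most $\epsilon$ with probability $0.9$, for every marginal and every $\eta\in\mathcal F$. Put $Q(\mathcal F,\gamma)=\sup_{\epsilon>0}Q(\mathcal F,\gamma,\epsilon)$.

**Neural networks.** Let $\mathcal F_{d,m}$ consist of all $f:\mathcal X\to[0,1]$ of the form $f(x)=\phi(Wx)$. Here $W\in\mathbb R^{m\times d}$ has rows of norm at most $1$, and $\phi$ is $1$-Lipschitz for the $\ell_1$ norm. This covers networks with $m$ first-layer units and any number of later layers of any width. Other fixed norm bounds would only rescale $\gamma$ in our upper bounds.

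Let $\mathcal F^\circ_{d,m}\subset\mathcal F_{d,m}$ consist of the $[0,1]$-valued networks with $m+1$ units of the form
$$f(x)=c+\mathrm{ReLU}\Big(a-\sum_{k=1}^m\mathrm{ReLU}(a_k-\langle w_k,x\rangle)\Big),\qquad\|w_k\|\le1 .$$

**Complexity measures** (Russo and Van Roy, 2013; Foster et al., 2020). The *eluder dimension* $\mathfrak e(\mathcal F,\gamma)$ is the greatest length of a sequence $(x_i,f_i)$ in $\mathcal X\times\mathcal F$ such that, for some $f^\star\in\mathcal F$ and $\gamma'>\gamma$,
$$|f_i(x_i)-f^\star(x_i)|>\gamma',\qquad\sum_{j<i}(f_i(x_j)-f^\star(x_j))^2\le\gamma'^2 .$$
The *value function disagreement coefficient* $\theta^{\rm val}(\mathcal F,\gamma)$ is the supremum, over marginals, $f^\star\in\mathcal F$, $\gamma'>\gamma$ and $u>0$, of
$$1\vee(\gamma'/u)^2\,\mathbb P\big(\exists f\in\mathcal F:\ |f(x)-f^\star(x)|>\gamma',\ \|f-f^\star\|_{L^2}\le u\big).$$

### 1.2 Contributions and paper organization

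Throughout, $c_m=1-2^{-m}$. Sections 2 and 3 give the two halves of the following result.

**Theorem 1 (Informal).** *For deep networks with $m$ first-layer units, $Q$, $\theta^{\rm val}$ and $\mathfrak e$ all equal $\gamma^{-(c_m+o(1))d}$ when $d$ is large and $\gamma$ is small.*

Thus the constant is $3/4$ for two units and $7/8$ for three. The lower bound is explicit and allows $m$ to grow, which shows how little room the bound $O(\gamma^{-d})$ leaves in general.

**Theorem 2 (Informal).** *Networks with $\lceil\log_2d\rceil+1$ units in total already have $\theta^{\rm val}=\Omega_d(\gamma^{-(d-3)})$ and require $\Omega_d(\gamma^{-(d-1)})$ labels.*

**Technical contributions.** The upper bound reduces to finding a point that nearly satisfies $m$ linear equations attached to another point. We follow the plan that Cohen, Pohoata and Zakharov (2024) developed, after Roth, for lines in the plane. One rescales into an extremal box, finds coarse incidences where directions are nearly independent of positions, and passes to fine scales by Fourier analysis.

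With several equations, any linear combination of them may concentrate, so the scales form a lattice of convex bodies. Our two main additions address this:

- a selection lemma on this lattice that removes one equation at a time (Lemma 3);
- a potential with weights $2^{-l}$, which eigenvalue interlacing matches exactly to the Fourier estimate (Appendix B.4).

### 1.3 Additional related work

Li et al. (2022) and Dong et al. (2021) proved that a single ReLU has exponential eluder dimension. Our construction iterates their sphere packing.

The minimal distance problem asks how many points can each lie on a flat that stays $\gamma$-far from the other points. For lines in the plane the answer is $\gamma^{-3/2+o(1)}$ (Cohen et al., 2024; Pohoata, 2026). Maldague et al. (2025) obtained a power saving for lines in $\mathbb R^3$, and Hunter et al. (2026) constructed large examples for lines in high dimension. Applying the low-dimensional upper bounds to slices of $\mathbb R^d$ saves only a constant in the exponent.

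Matching vector families are a modular analogue of the case $m=1$. There, an exponent of about half the dimension follows from Fourier bias and density increment (Bhowmick et al., 2013; Dvir and Hu, 2013). For fixed $m\ge2$, we know of no earlier improvement on either leading constant, $1/2$ or $1$.

## 2 Lower bounds from nested spheres

One unit can isolate a spherical cap of depth $\gamma$, and a sphere holds about $\gamma^{-d/2}$ disjoint such caps. Each has radius about $\sqrt\gamma$, so it has room for a smaller sphere. A second unit distinguishes about $\gamma^{-d/4}$ caps on that sphere, and so on. One unit in the next layer checks that all $m$ tests succeed.

**Theorem 3.** *Let $m\le d$ and $g=16\cdot8^m\gamma\le1$, and put $N=\lceil g^{-(c_md-2)}\rceil$. For every $\epsilon<\gamma/N$,*
$$\mathfrak e(\mathcal F^\circ_{d,m},\gamma)\ge N,\qquad\theta^{\rm val}(\mathcal F^\circ_{d,m},\gamma)\ge \frac N4,\qquad Q(\mathcal F^\circ_{d,m},\gamma,\epsilon)\ge\frac N{64\gamma^2}.$$

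Taking $m=\lceil\log_2d\rceil$ gives Theorem 2. The bound applies already when $\log(1/\epsilon)=O(d\log(1/\gamma))$, so factors polylogarithmic in $1/\epsilon$ cannot absorb it.

## 3 Matching upper bounds

### 3.1 Separated sequences

**Definition 1.** Let $x_i\in\mathbb B^d$, and let $L_i\in\mathbb R^{m\times d}$ have rows of norm at most $1$. The sequence $(x_i,L_i)$ is *$\gamma$-separated* if $\|L_i(x_j-x_i)\|\ge\gamma$ whenever $j<i$. Let $N_{d,m}(\gamma)$ be the greatest length of such a sequence.

**Theorem 4.** *For every $m\ge1$ and $\xi>0$ there is $C$ such that, whenever $d\ge C$ and $\gamma\le d^{-C}$,*
$$N_{d,m}(\gamma)\le\gamma^{-(c_m+\xi)d}.$$

If $L_i$ has orthonormal rows, then $\|L_i(x_j-x_i)\|$ is the distance from $x_j$ to a flat of codimension $m$ through $x_i$. The construction behind Theorem 3 has orthonormal rows and separates all pairs $j\ne i$. Hence the minimal distance problem in codimension $m$ has exponent $(c_m+o(1))d$.

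### 3.2 The algorithm and its guarantees

The learner is a standard version space method. Put $\bar N(\gamma)=\lceil4/\gamma\rceil\,N_{d,m}(\gamma/(4m))$.

> **Algorithm 1**
>
> 1. Partition $\mathcal X$ into $K=O(m/\gamma)^d$ regions of diameter at most $\gamma/(32m)$, each with a representative point. Set $n_0=\lceil512\gamma^{-2}\ln(40K)\rceil$ and $V=\mathcal F_{d,m}$.
> 2. Draw enough unlabeled points that, with probability $0.95$, every region of mass at least $\epsilon/K$ receives $n_0$ of them. Call a region *populated* if it receives that many.
> 3. Repeat at most $\bar N(\gamma/4)$ times. Find a populated region whose representative $x$ has $\sup_{f,f'\in V}|f(x)-f'(x)|>\gamma/2$, and stop if there is none. Query its first $n_0$ labels. Keep only those $f\in V$ with $f(x)$ within $\gamma/16$ of their mean.
> 4. For each populated region, widen $[\inf_Vf(x),\sup_Vf(x)]$ by $\gamma/32$ on both sides. Abstain if this interval contains $1/2$. Otherwise predict the label it indicates. Predict arbitrarily on the other regions.

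**Proposition 1.** *For $\mathcal F=\mathcal F_{d,m}$, we have $\mathfrak e\le4\bar N(\gamma)$, $\theta^{\rm val}\le16\bar N(\gamma)$ and $Q\le n_0\bar N(\gamma/4)$.*

Combining these results gives the formal version of Theorem 1.

**Theorem 5.** *For every $m\ge1$ and $\xi>0$ there is $C$ with the following property. Let $d\ge C$, $\gamma\le d^{-C}$ and $\mathcal F^\circ_{d,m}\subseteq\mathcal F\subseteq\mathcal F_{d,m}$. Then each of $Q(\mathcal F,\gamma)$, $\theta^{\rm val}(\mathcal F,\gamma)$ and $\mathfrak e(\mathcal F,\gamma)$ lies between $\gamma^{-(c_m-\xi)d}$ and $\gamma^{-(c_m+\xi)d}$.*

We note two consequences.

- **Later layers do not change the leading exponent.** One unit after the first layer is as hard as an arbitrary Lipschitz map.
- **The disagreement coefficient is the right measure here.** To leading order, the earlier guarantee loses only in its Lipschitz estimate of $\theta^{\rm val}$.

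## 4 Discussion

We have identified the leading exponent in the cost of abstention for deep networks with a first layer of fixed width. Several questions remain.

- **Lower-order terms.** Our upper bound uses a limiting argument. It gives no explicit $C$, and it does not determine the exponent in a fixed dimension.
- **One hidden layer.** For shallow networks with $m\ge2$ units and bounded weights, the leading constant lies in $[1/2,c_m]$. Our construction uses the second hidden layer.
- **Computation.** Algorithm 1 is not claimed to be computationally efficient.

## A Proof of Theorem 3

For $k\le m$, put $s_k=g^{2^{-k}}$ and $r_k=8^{-k}g^{1-2^{1-k}}$. Then $r_{k+1}=r_ks_k/8$, so
$$\sum_{l>k}r_l\le r_ks_k/4,\qquad r_ks_k^2/4=8^{-k}g/4\ge4\gamma .$$

The unit sphere of $\mathbb R^n$ contains at least $s^{-(n-1)}$ points at mutual distance at least $s$. To see this, lift a maximal $s$-separated subset of $\mathbb B^{n-1}$ to a hemisphere.

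Build orthonormal frames $u=(u_1,\dots,u_m)$ recursively. For each choice of $u_1,\dots,u_{k-1}$, let $u_k$ range over such a set, with $s=s_k$, in the unit sphere of their orthogonal complement. The number of frames is at least
$$g^{-\sum_k(d-k)2^{-k}}\ge g^{-(c_md-2)}.$$
Keep $N$ of them. Define $f_0\equiv1/2-2\gamma$ and
$$x_u=\sum_kr_ku_k\in\mathbb B^d,\qquad f_u(x)=f_0+\mathrm{ReLU}\Big(4\gamma-\sum_k\mathrm{ReLU}(r_k-\langle u_k,x\rangle)\Big).$$

Orthonormality gives $f_u(x_u)=1/2+2\gamma$. Suppose $u'$ first differs from $u$ at position $k$, and let $s=\|u_k-u'_k\|\ge s_k$. Then
$$r_k-\langle u_k,x_{u'}\rangle=\frac{r_ks^2}2-\sum_{l>k}r_l\langle u_k-u_k',u_l'\rangle\ge\frac{r_ks^2}4\ge4\gamma,$$
so $f_u(x_{u'})=f_0$.

Take the uniform marginal on the points $x_u$, with $f^\star=f_0$ and $\gamma'=2\gamma$. This gives $\mathfrak e\ge N$. Since $\|f_u-f_0\|_{L^2}=4\gamma/\sqrt N$, it also gives $\theta^{\rm val}\ge N/4$.

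Under each of these regression functions, any decision other than the Bayes label has pointwise excess cost at least $\gamma$. When $\epsilon<\gamma/N$, a successful learner must therefore output all $N$ Bayes labels. The event that it outputs only zeros has probability at least $0.9$ under $f_0$ and at most $0.1$ under $f_u$.

By Pinsker's inequality, the KL divergence between these two experiments exceeds $1$. Only queries at $x_u$ contribute to it, each at most $4\gamma\ln\frac{1+4\gamma}{1-4\gamma}\le64\gamma^2$. Under $f_0$, every $x_u$ thus receives at least $1/(64\gamma^2)$ queries in expectation. Summing over $u$ finishes the proof. ∎

## B Proof of Theorem 4

Appendix B.1 fixes notation, and Appendix B.2 proves three supporting lemmas. Appendix B.3 shows that well-spread configurations have many incidences. Appendix B.4 finds such a configuration inside any counterexample.

### B.1 Prerequisites

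**Asymptotics.** We argue by contradiction, so all objects depend on a suppressed index $n$. Along it, $d\to\infty$ and $\log b/\log d\to\infty$, where the base $b$ will be $1/\gamma$. The number of rows $m$ is fixed.

Limits, $o(\cdot)$, $O(\cdot)$ and constants $C$ refer to one fixed nonprincipal ultrafilter on $n$, so every bounded sequence converges. We write $A\lessapprox A'$ for $A\le b^{o(d)}A'$, and $\approx$ when this holds in both directions. This notation absorbs factors $b^{O(1)}$ and $d^{O(d)}$. All estimates are uniform in the indices and states involved.

**Configurations.** A *configuration* is an ordered set $I$ with $|I|\le b^{O(d)}$, together with $x_i\in\mathbb R^d$ and $L_i\in\mathbb R^{m\times d}$ of norm $O(1)$. Let $\mu$ be the uniform probability measure on $I$, and put
$$h_{ij}=L_i(x_j-x_i),\qquad\rho=|I|^{-2}\sum_{j\le i}\delta_{h_{ij}},\qquad P(t)=\rho\{\|h\|\le b^{-t}\}.$$

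**States.** A *state* is a pair $p=(s,\Lambda)$, where $s\ge0$ is its *level* and $\Lambda\supseteq\mathbb B^m$ is a symmetric convex body. Put $v(\Lambda)=\log_b(\operatorname{vol}\Lambda/\operatorname{vol}\mathbb B^m)$ and $|p|=s+v(\Lambda)$. We only need states with $|p|=O(1)$.

States are ordered coordinatewise. The meet $\wedge$ uses minimum and intersection, and the join $\vee$ uses maximum and convex hull. Define
$$D_p(i,j)=\max\Big\{b^s\|x_i-x_j\|,\ \sup_{\lambda\in\Lambda}\|\lambda^\top(L_i-L_j)\|\Big\}.$$
Note that $D_{p\vee q}=\max\{D_p,D_q\}$. Let $B_p(i,R)$ be the closed $D_p$-ball in $I$, and put
$$B_p(i)=B_p(i,1),\qquad H_i(p)=-d^{-1}\log_b\mu(B_p(i)).$$

By John's theorem, each body is within a constant factor of an ellipsoid. Two ellipsoids can be diagonalized simultaneously. With standard covering bounds, this gives three facts.

- **(F1)** $|p\vee q|+|p\wedge q|=|p|+|q|+o(1)$. Also, $\Lambda\subseteq\Lambda'$ implies $\Lambda'\subseteq Cb^{v(\Lambda')-v(\Lambda)}\Lambda$.
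- **(F2)** If $p\le q$, a $D_p$-ball of radius $d$ is a union of $\lessapprox b^{d(|q|-|p|)}$ sets of $D_q$-diameter at most $1/d$.
- **(F3)** Up to constant factors in $b^s$ and $\Lambda$, there are $b^{O(1)}$ states of bounded size.

**Definition 2.** A configuration is *spread to depth $T>0$* if there are constants with $\alpha+\beta>1$ such that
$$H_i(s,\Lambda)\ge\alpha s+\beta v(\Lambda)-o(1)$$
for all $i$, all $s\le T$ and all $\Lambda\subseteq b^T\mathbb B^m$.

**Deleting rows.** Delete $k$ rows from every $L_i$, and let $\Gamma$ be a body in the remaining coordinates. Let $\widetilde\Gamma$ be within a constant factor of $\Gamma\times[-1,1]^k$. A unit ball for $(s,\Gamma)$ has bounded radius for $(s,\widetilde\Gamma)$. By (F2), any lower bound on $H_i(s,\widetilde\Gamma)$ that holds for all $i$ passes to $(s,\Gamma)$, up to $o(1)$. In particular, a spread configuration remains spread.

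**Cells and rescaling.** Take a set of bounded $D_p$-diameter, and let $(\bar x,\bar L)$ be one of its members. Split the set into $b^{O(1)}$ parts, on each of which $\bar Lx_j$ varies by at most $b^{-K_0}$. We call these parts *$p$-cells*.

Choose a matrix $M$ with $\Lambda\subseteq M^\top\mathbb B^m\subseteq C\Lambda$. A $p$-cell $S$ becomes a configuration under
$$x'_j=b^s(x_j-\bar x),\qquad L'_j=M(L_j-\bar L).$$
Its quantities, marked with primes, satisfy
$$h'_{ij}=b^sMh_{ij}+\text{negligible},\qquad H'_j(\sigma,\Gamma)\ge H_j(s+\sigma,M^\top\Gamma)+d^{-1}\log_b\mu(S).\tag{1}$$
The error term is $-b^sM\bar L(x_j-x_i)$. We take the constant $K_0$ so large that this term is below every scale in use. Note also that $v(M^\top\Gamma)=v(\Lambda)+v(\Gamma)+o(1)$.

### B.2 Supporting lemmas

#### B.2.1 A Fourier estimate

For $\lambda\in\mathbb R^m$, let $\Gamma_\lambda=(\mathrm{Id}+\lambda\lambda^\top)^{1/2}\mathbb B^m$. If $\|\lambda\|=b^\sigma\ge1$, then $v(\Gamma_\lambda)=\sigma+o(1)$.

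**Lemma 1.** *For all constants $K,\delta,\tau,E>0$ there is $\kappa>0$ with the following property. Let $0\le k_l\le K$ and $\Omega=\prod_l[-b^{k_l},b^{k_l}]$. Suppose that*
$$H_i(\sigma,\mathbb B^m)+H_j(0,\Gamma_\lambda)\ge(1+\delta)\sigma-o(1)\tag{2}$$
*for all $i,j$ and all $\lambda\in\Omega$ with $\|\lambda\|=b^\sigma\ge1$. Suppose also that*
$$\rho\{|h_l|\le b^{\tau-k_l}\text{ for all }l\}\le b^{-Ed}.\tag{3}$$
*Then $P(t)\lessapprox b^{-\kappa td}$ for every constant $t\in(0,K]$.*

*Proof.* Write $e(y)=\exp(2\pi\sqrt{-1}\,y)$. We use the double large sieve (Bombieri and Iwaniec, 1986, Lemma 2.4). If $\|a_i\|_\infty<X$, $\|x_j\|_\infty<Y$ and $|c_i|,|c_j'|\le1$, it gives
$$\Big|\sum_{i,j}c_ic'_je(\langle a_i,x_j\rangle)\Big|^2\le(2\pi^2)^d(1+XY)^d\,\#\{\|a_i-a_{i'}\|_\infty\le\tfrac1Y\}\,\#\{\|x_j-x_{j'}\|_\infty\le\tfrac1X\},$$
where both counts are over ordered pairs.

Apply this to $\widehat\rho(\lambda)=\int e(-\langle\lambda,h\rangle)\,d\rho$, with $a_i=-L_i^\top\lambda$, $X=Cb^\sigma$ and $Y=C$. The restriction $j\le i$ costs a factor $O(\log2|I|)\lessapprox1$. Indeed, numbering $I$ consecutively,
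$$\mathbf 1[j\le i]=\int_0^1e((i-j)\theta)\sum_{0\le k<|I|}e(-k\theta)\,d\theta,$$
and the inner sum has $L^1$ norm $O(\log2|I|)$.

The two counts involve balls of radius $O(\sqrt d)$ for the states $(0,\Gamma_\lambda)$ and $(\sigma,\mathbb B^m)$. By (F2) and (2),
$$|\widehat\rho(\lambda)|\lessapprox\|\lambda\|^{-\delta d/2}\qquad(\lambda\in\Omega,\ \|\lambda\|\ge1).$$

Now let $\lambda\in\Omega$ be random, with each $\lambda_l$ an independent sum of $2d$ independent uniform variables on $[-b^{k_l}/2d,\,b^{k_l}/2d]$. Put
$$\varphi(h)=\mathbb E\,e(\langle\lambda,h\rangle)=\prod_l\Big(\frac{\sin(\pi b^{k_l}h_l/d)}{\pi b^{k_l}h_l/d}\Big)^{2d},\qquad f=\varphi*\rho .$$
Set $E'=\min\{E,\tau\}$, $\kappa=\min\{\delta/2,E'/(2K)\}$ and $k=\lfloor\kappa d\rfloor$.

Since $f(y)=\mathbb E[e(\langle\lambda,y\rangle)\widehat\rho(\lambda)]$, every $k$-th derivative of $f$ along a unit vector is $\lessapprox1$ in absolute value. By (3) and the decay of $\varphi$, we have $f(y)\lessapprox b^{-E'd}$ when $\|y\|\le b^{-K}$.

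Let $\|y\|\le b^{-t}$. On the ray from $0$ through $y$, interpolate $f$ at $k$ equally spaced nodes spanning $[0,b^{-K}]$. Lagrange's formula with remainder gives
$$f(y)\lessapprox(kb^K)^kb^{-E'd}+b^{-tk}\lessapprox b^{-\kappa td}.$$
Finally, $\varphi\ge0$ everywhere and $\varphi\ge1/2$ on $b^{-K}\mathbb B^m$. Covering $b^{-t}\mathbb B^m$ by $b^{O(1)}$ balls of radius $b^{-K}$ proves the claim. ∎

#### B.2.2 Typical indices and the limit lattice

Fix $T>0$, and consider the states with $s\le T$ and $\Lambda\subseteq b^T\mathbb B^m$.

**Lemma 2.** *There is $I_0\subseteq I$ with $\mu(I_0)\to1$ such that every $i\in I_0$ satisfies the following.*

1. *$\mu(B_p(i,R))\approx\mu(B_p(i))$ for each constant $R>0$. In particular, $H_i(0,\mathbb B^m)=o(1)$.*
2. *$0\le H_i(q)-H_i(p)\le|q|-|p|+o(1)$ whenever $p\le q$.*
3. *$H_i(p)+H_i(q)\ge H_i(p\vee q)+H_i(p\wedge q)-o(1)$.*

*Proof.* For $p\le q$, (F2) gives
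$$\mathbb E_i\frac{\mu(B_p(i,d))}{\mu(B_q(i,1/d))}=\mathbb E_j\sum_{i\in B_p(j,d)}\frac{\mu(i)}{\mu(B_q(i,1/d))}\lessapprox b^{d(|q|-|p|)},$$
because each set of $D_q$-diameter at most $1/d$ contributes at most $1$ to the inner sum.

For arbitrary $p,q$, we claim that
$$\mathbb E_i\frac{\mu(B_p(i))\,\mu(B_q(i))}{\mu(B_{p\vee q}(i,2))\,\mu(B_{p\wedge q}(i,3))}\le1 .$$
Expand the numerator as a sum over $j\in B_p(i)$ and $k\in B_q(i)$. For such a triple,
$$B_p(j)\cap B_q(k)\subseteq B_{p\vee q}(i,2),\qquad k\in B_{p\wedge q}(j,2)\subseteq B_{p\wedge q}(i,3).$$
Summing over $i$, then $k$, then $j$ proves the claim.

By (F3), $b^{O(1)}$ pairs of states represent all pairs up to constant factors. Apply Markov's inequality with factor $b^{\sqrt d}$ to each representative, and take a union bound. The first estimate with $p=q$ gives part 1, which makes constant factors in radii and states harmless. Parts 2 and 3 follow. ∎

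**A reference index.** For $|p|\le T/3$ and $0\le\sigma,\sigma'\le T/2$, define the *profile* of $i$ at $p=(s,\Lambda)$ by
$$\psi_{i,p}(\sigma,\sigma')=\inf\{H_i(s+\sigma,\Lambda'):\ \Lambda'\supseteq\Lambda,\ v(\Lambda')=v(\Lambda)+\sigma'\}.$$
For $i\in I_0$, this function is bounded, monotone and Lipschitz up to $o(1)$. Rounding its arguments and values to multiples of $d^{-1/4}$ therefore determines it up to $o(1)$. There are $d^{O(\sqrt d)}$ rounded profiles.

Choose $b^{O(1)}$ representatives of the pairs $p\le p^+$ on a common level. For each representative, partition $I_0$ by the two rounded profiles, and discard the classes of mass below $b^{-\sqrt d}$. The total discarded mass is $o(1)$, so we can fix $i^\star\in I_0$ that is never discarded. Thus:

> **(P)** For every representative pair, the indices in $I_0$ that share both profiles of $i^\star$, up to $o(1)$, have mass $\gtrapprox1$.

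**The limit lattice.** Let $\mathcal L$ be the set of sequences of states, identified when $b^s$ and $\Lambda$ agree up to factors $b^{o(1)}$. It is a lattice on which $s$ and $v$ are modular and $|\cdot|$ is strictly increasing. By Lemma 2, $H=\lim H_{i^\star}$ is submodular, vanishes at the bottom state, and satisfies
$$0\le H(q)-H(p)\le|q|-|p|\qquad(p\le q).$$

We use three further properties.

- Between two comparable states there are states of every intermediate size.
- Each function $H-\alpha s-\beta v$ attains its minimum on every interval of $\mathcal L$. To see this, take a near-minimizer for each $n$.
- There is a largest such minimizer. Minimizers are closed under joins by submodularity. Increasing sequences are Cauchy, and they converge because ultralimits of metric spaces are complete.

Write $\Psi_p=\lim\psi_{i^\star,p}-H(p)$. Then $\Psi_p(\sigma,\sigma')$ is the least increase of $H$ above $p$ when $s$ grows by $\sigma$ and $v$ grows by $\sigma'$.

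#### B.2.3 Selecting two states

The next lemma finds a refinement $p^+$ of $p$ that fixes more of the matrices while revealing almost nothing about the points.

**Lemma 3.** *Suppose $H\ge\alpha s+\beta v$ on $\mathcal L$, where $\alpha+\beta=1+\delta>1$, and let $0<\epsilon<T/3$. Then there are states $p<p^+$ on one level with $|p^+|\le\epsilon$, numbers $r,t>0$ with*
$$4mt\le r\le T/2,\qquad mt<|p^+|-|p|,$$
*and numbers with $\alpha'+\beta'>1$, such that:*

*(a) $\Psi_p(\sigma,0)+\Psi_p(0,\sigma)\ge(1+\delta/2)\sigma$ for $\sigma\le T/2$;*

*(b) $\Psi_{p^+}(\sigma,\sigma')\ge\alpha'\sigma+\beta'\sigma'$ for $\sigma,\sigma'\le r$;*

*(c) $\Psi_{p^+}(t,0)\ge\Psi_p(t,0)-\epsilon t$.*

*Proof.* We use monotone minimizers as in Topkis (1978) and closures as in Hrushovski (1993). The Lipschitz bound forces $\alpha,\beta\le1$, and hence $\alpha,\beta\ge\delta$. Put $\iota=\delta/12$, $\alpha_1=\alpha-\iota$ and $\beta_1=\beta-\iota$.

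**Step 1: a base state.** Let $\chi(s)$ be the largest minimizer of $H-\alpha_1s-\beta_1v$ on level $s$, and let $g(s)$ be the minimum. For $s<s'$, submodularity shows that $\chi(s)\vee\chi(s')$ is also a minimizer on level $s'$. So $\chi$ is increasing. The function $g$ is $1$-Lipschitz, and $\iota|\chi(s)|\le g(s)\le s$.

Let $Z=\{s:g(s')\ge g(s)\text{ for all }s'\ge s\}$. For each small $y>0$, the last solution of $g(s)=y$ lies in $Z\cap(0,y/\iota]$. Since $g$ is Lipschitz, $Z$ has positive measure in every neighborhood of $0$. We can therefore choose $s_0\in Z$ where both $g$ and the monotone function $v\circ\chi$ are differentiable, and where $p_0=\chi(s_0)$ has $|p_0|<\epsilon/2$.

From now on we consider only states above $p_0$, and measure $s$, $v$, $|\cdot|$ and $H$ from $p_0$. For the rest of this proof, $o(\cdot)$ and $O(\cdot)$ refer to states approaching $p_0$. Since $s_0\in Z$,
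$$H\ge\alpha_1s+\beta_1v.\tag{4}$$
By differentiability, there are $\alpha_2\ge\alpha_1$ and $\nu\ge0$ such that $H\ge\alpha_2s+\beta_1v-o(s)$ for all states, while along $\chi$,
$$v=\nu s+o(s),\qquad H=\alpha_2s+\beta_1v+o(s).$$

**Step 2: tilting.** Let $\omega=1$ if $\nu\le1$, and $\omega=-1$ otherwise. For $y\ge0$, put
$$G_y=H-\alpha_2s-\beta_1v-y\omega(v-\nu s).$$
The coefficients of $s$ and $v$ subtracted from $H$ have sum $\alpha_2+\beta_1+y|1-\nu|\ge1+10\iota$.

Call $y$ *admissible* if $\liminf_{|q|\to0}G_y(q)/|q|\ge0$. For admissible $y$, both coefficients are at most $1$, hence at least $10\iota$. The admissible set is thus bounded. It is also closed and contains $0$. Let $y^\star$ be its maximum, and put $G=G_{y^\star}$ and $\zeta=\iota^2/4$.

Since $y^\star+\zeta$ is not admissible, there are $c>0$ and arbitrarily small nonzero states $q$ with
$$G(q)\le\zeta\Delta-c|q|,\qquad\text{where }\Delta=|v-\nu s|.$$
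Because $G(q)\ge-o(|q|)$, this forces $|q|=O(\Delta)$.

Compare $q$ with the state of $\chi$ on the same level. Both have size $O(\Delta)$ and satisfy $G\le\zeta\Delta$. Their values of $v$ differ by $(1+o(1))\Delta$. Call the one with larger $v$ $q^+$, and the other $q^-$.

**Step 3: two closed states on one level.** Write $\Lambda_0$ for the body of $p_0$, and let
$$J=\{q\ge p_0:\ s\le2r,\ \Lambda\subseteq b^{2r}\Lambda_0\}.$$
Fix $r>0$ so small that $G\ge-\iota|\cdot|/2$ on $J$.

For a submodular $F$, call $u\in J$ *$F$-closed* if it minimizes $F$ among the states of $J$ above $u$. Submodularity then gives $F(z\wedge u)\le F(z)$ for all $z\in J$. It follows that
$$\text{if $u$ is $F$-closed, so is every minimizer of $F$ on an interval $[z,u]\subseteq J$.}\tag{5}$$

Put $G'=G+\iota|\cdot|$, and let $u$ minimize $G'$ over the states of $J$ above $q^+$. Then $u$ is $G'$-closed. From $\iota|u|/2\le G'(q^+)$ we get $|u|=O(\Delta)$, and so $G(u)\ge-o(\Delta)$. Hence
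$$\iota(|u|-|q^+|)\le G(q^+)-G(u)\le2\zeta\Delta .$$

Let $\tilde q$ be $q^-$ moved to the level of $u$. Then $G(\tilde q)\le3\zeta\Delta/\iota$ and $|u|-|\tilde q|\ge(1-o(1))\Delta$. Therefore
$$G'(u)-G'(\tilde q)\ge(\iota-3\zeta/\iota-o(1))\Delta>0 .$$
Fix $q$ small enough that this holds and that $|u|\le\min\{\iota r,\epsilon/2\}$.

Let $w$ minimize $G'$ on $[\tilde q\wedge u,u]$. It lies on the level of $u$, and it is $G'$-closed by (5). Since $G'(w)\le G'(\tilde q)<G'(u)$, we have $w<u$.

**Step 4: a long chain.** Put $G''=G'+\iota|\cdot|$. The state $u_0=u$ is $G''$-closed. Given a $G''$-closed $u_k>w$, choose $z$ with $w<z\le u_k$ and $|z|-|w|<\iota(|u_k|-|w|)$. Let $u_{k+1}$ minimize $G''$ on $[z,u_k]$. It is $G''$-closed by (5). Since $w$ is $G'$-closed,
$$\iota(|u_{k+1}|-|w|)\le G''(u_{k+1})-G''(w)\le G''(z)-G''(w)\le|z|-|w|.$$
Thus $w<u_{k+1}<u_k$.

The coefficients $\alpha',\beta'$ subtracted in $G''$ have sum at least $1+6\iota=1+\delta/2$. Closedness gives (b), and (a) for $\sigma\le r$, at every $u_k$. For $\sigma>r$, inequality (4) bounds the left side of (a) below by
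$$(\alpha_1+\beta_1)\sigma-2|u|\ge(1+8\iota)\sigma .$$

Finally, choose $0<t\le r/(4m)$ with $mt<|u_k|-|u_{k+1}|$ for all $k<\lceil1/\epsilon\rceil$. The numbers $\Psi_{u_k}(t,0)$ lie in $[0,t]$. So one of these $k$ satisfies $\Psi_{u_{k+1}}(t,0)-\Psi_{u_k}(t,0)\le\epsilon t$. Take $p=u_{k+1}$ and $p^+=u_k$. ∎

### B.3 An incidence lower bound

**Proposition 2.** *If a configuration is spread to depth $T$, then $P(T/4)\gtrapprox1$.*

*Proof.* We induct on the number of rows. With no rows, $P\ge1/2$.

Let $m\ge1$, write $\alpha+\beta=1+\delta$, and suppose that $P(T/4)\le b^{-2Ed}$ for some constant $E>0$. Let $\kappa$ be given by Lemma 1 for the parameters $(T/2,\delta/2,T/6,E)$. Apply Lemma 3 with $\epsilon<\min\{T/3,E/2,\kappa/2\}$.

Let $S_0$ be the set given by (P) for the pair $p,p^+$. Write $p_t,p_t^+$ for these states with their level raised by $t$. For each of the four states $q\in\{p,p^+,p_t,p_t^+\}$, a $D_q$-ball of constant radius centered in $S_0$ has mass $\approx b^{-dH(q)}$.

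A maximal set with mutual distances above $2$ has disjoint unit balls. It follows that $S_0$ splits into $\lessapprox b^{dH(p)}$ $p$-cells. The largest of these, $S$, has $\mu(S)\approx b^{-dH(p)}$. The same packing argument gives two partitions of $S$:

- into $\lessapprox b^{d(H(p^+)-H(p))}$ $p^+$-cells;
- into $R\lessapprox b^{d\Psi_p(t,0)}$ *groups* of $D_{p_t}$-diameter at most $4$.

Simultaneous diagonalization provides rescaling matrices $M$ for $p$ and $\operatorname{diag}(b^{t_l})M$ for $p^+$, with $0\le t_1\le\dots\le t_m$. Since $\sum_lt_l=|p^+|-|p|+o(1)$, we have $t_m\ge t$. Primes refer to the rescaling of $S$ by $M$.

**Upper estimate.** By (1) and Lemma 3(a), the rescaled $S$ satisfies (2) with $k_l=T/2$ and with $\delta/2$ in place of $\delta$. Since $\|M^{-1}\|\le1$, a pair with all $|h'_l|\le b^{-T/3}$ has $\|h\|\le b^{-T/4}$. These pairs have $\rho'$-mass at most $\mu(S)^{-2}b^{-2Ed}\le b^{-Ed}$, because $H(p)\le\epsilon$. Lemma 1 gives
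$$P'(t/2)\lessapprox b^{-\kappa td/2}.\tag{6}$$

**Incidences inside the $p^+$-cells.** Call a $p^+$-cell *full* if it has at least half the average size. Full cells cover at least half of $S$, and each has mass $\gtrapprox b^{-dH(p^+)}$. By (1) and Lemma 3(b), the rescaling of a full cell is spread to depth $r/m\ge4t$.

Delete its last row and apply the induction hypothesis. A fraction $\gtrapprox1$ of the pairs in the cell have $j\le i$ and $|h'_{ij,l}|\le Cb^{-t}$ for all $l<m$. This estimate is uniform over full cells, since we may choose the worst cell for each $n$. In the last coordinate, every pair in the cell satisfies $|h'_{ij,m}|\le Cb^{-t_m}\le Cb^{-t}$.

Draw $i$ uniformly from $S$, and then $j'$ uniformly from the $p^+$-cell of $i$. Call the pair *good* if the cell is full, $j'\le i$ and $\|h'_{ij'}\|\le Cb^{-t}$. We have shown that the pair is good with probability $w\gtrapprox1$.

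**Transfer to $S$.** Call $j'$ *late* if at least $w|S|/(2R)$ members $j$ of its group satisfy $j\le j'$. The index $j'$ is uniform on $S$, so it fails to be late with probability at most $w/2$.

A group meets a full cell in a set of bounded $D_{p_t^+}$-diameter. It therefore contains a fraction $\lessapprox b^{-d\Psi_{p^+}(t,0)}$ of that cell. Hence, on average over $i$, there are $\gtrapprox b^{d\Psi_{p^+}(t,0)}$ groups containing a late $j'$ with $(i,j')$ good.

Each such group contains at least $w|S|/(2R)$ indices $j\le j'\le i$. These satisfy $\|x'_j-x'_{j'}\|\le4b^{-t}$, so $\|h'_{ij}\|=O(b^{-t})$. By Lemma 3(c),
$$P'(t/2)\gtrapprox b^{d(\Psi_{p^+}(t,0)-\Psi_p(t,0))}\ge b^{-\epsilon td}.$$
This contradicts (6), since $\epsilon<\kappa/2$. ∎

### B.4 Proof of Theorem 4

Suppose the theorem fails for some $m$ and $\xi$. For every $n$, there are then $d\ge n$, $\gamma\le d^{-n}$ and a $\gamma$-separated sequence $I$ with $|I|\ge b^{(c_m+\xi)d}$, where $b=1/\gamma$. Its points are at mutual distance at least $\gamma/\sqrt m$. Thus $|I|\le b^{O(d)}$, and $I$ is a configuration. Fix $\delta>0$ with $(1+\delta)^2\le1+\xi/2$.

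**An extremal cell.** Consider a state $p=(s,\Lambda)$ whose body is an ellipsoid with semi-axes $b^{y_1}\le\dots\le b^{y_m}$. Define
$$k_l=(1+\delta-s-y_l)_+,\qquad F(p)=\sum_{l=1}^m2^{-l}k_l .$$
Choose an index $i$ and such a state $p$ that minimize $H_i(p)+(1+\delta)F(p)$ up to $o(1)$. We may assume $s,y_l\le1+\delta$, because truncating them preserves $F$ and does not increase $H_i$.

By (F2), some index $j$ has $H_j(0,\mathbb B^m)=o(1)$. Comparing with it gives $H_i(p)\le(1+\delta)^2c_m+o(1)$. The largest $p$-cell $S$ in $B_p(i)$ therefore satisfies
$$\mu(S)\approx b^{-dH_i(p)},\qquad|S|\ge b^{\xi d/3}.$$

Rotate $\mathbb R^m$ to align the axes of $\Lambda$, and rescale $S$ with $M=\operatorname{diag}(b^{y_l})$. For an ellipsoid $\Gamma\supseteq\mathbb B^m$, write the ordered semi-axes of $M\Gamma$ as $b^{y_l+z_l}$. Then $z_l\ge0$ and $\sum_lz_l=v(\Gamma)$. Minimality and (1) give, for every $j\in S$,
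$$H'_j(\sigma,\Gamma)\ge(1+\delta)\sum_l2^{-l}\min\{k_l,\sigma+z_l\}-o(1).\tag{7}$$

**The cell has no fine incidences.** Let $\bar m$ be the number of indices $l$ with $\lim k_l>0$. These are the first $\bar m$ indices. By (1), up to negligible error,
$$|h_{ij,l}|\le b^{k_l-1-\delta}|h'_{ij,l}| .$$
Recall that $\|h'_{ij}\|=O(1)$. So if $|h'_{ij,l}|\le b^{\delta/2-k_l}$ for all $l\le\bar m$, then $\|h_{ij}\|<\gamma$. For $j\le i$, separation then forces $j=i$. In particular, $\bar m\ge1$.

Delete the rows after the first $\bar m$. The resulting configuration satisfies (3) with $\tau=\delta/2$ and $E=\xi/3$.

Let $\Omega=\prod_{l\le\bar m}[-b^{k_l},b^{k_l}]$. We apply (7) to ellipsoids $\Gamma\subseteq C\Omega$, extended by unit semi-axes in the deleted coordinates. The first block of $M\Gamma$ has semi-axes at most $Cb^{1+\delta-s}$, whereas $y_l\ge1+\delta-s-o(1)$ for $l>\bar m$. Consequently,
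$$z_l\le k_l+o(1)\quad(l\le\bar m),\qquad\sum_{l\le\bar m}z_l=v(\Gamma)-o(1).\tag{8}$$

**The cell is spread.** Put $T=\frac13\lim k_{\bar m}$. If $\sigma\le T$ and $\Gamma\subseteq b^T\mathbb B^{\bar m}$, then $\sigma+z_l\le2T\le k_l$ for $l\le\bar m$. So (7) and (8) give
$$H'_j(\sigma,\Gamma)\ge(1+\delta)\big[(1-2^{-\bar m})\sigma+2^{-\bar m}v(\Gamma)\big]-o(1).$$
John's theorem and (F2) extend this bound to all bodies. The two coefficients have sum $1+\delta$. Proposition 2 therefore yields $P'(T/4)\gtrapprox1$.

**The cell satisfies (2).** Let $\lambda\in\Omega$ with $\|\lambda\|=b^\sigma\ge1$, and take $\Gamma=\Gamma_\lambda$. The squared semi-axes of $M\Gamma$ are the eigenvalues of the rank-one update $M^2+(M\lambda)(M\lambda)^\top$. By interlacing,
$$z_l\le y_{l+1}-y_l=k_l-k_{l+1}\qquad(l<\bar m).$$
Together with (8), this gives $\sum_{l'=l}^{\bar m}z_{l'}\le\min\{k_l,\sigma\}+o(1)$. Up to $o(1)$, we obtain
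$$\sum_{l\le\bar m}2^{-l}\min\{k_l,\sigma\}+\sum_{l\le\bar m}2^{-l}\min\{k_l,z_l\}\ \ge\ \sum_{l'\le\bar m}z_{l'}\Big(\sum_{l\le l'}2^{-l}+2^{-l'}\Big)=\sum_{l'\le\bar m}z_{l'}=\sigma .$$
Applying (7) at $(\sigma,\mathbb B^{\bar m})$ and at $(0,\Gamma_\lambda)$ proves (2).

Lemma 1, with $K=1+\delta$, now gives $P'(T/4)\lessapprox b^{-\kappa Td/4}$. This contradicts $P'(T/4)\gtrapprox1$. ∎

## C Other omitted details for Section 3

**Lemma 4.** *Let $f^\star:\mathcal X\to[0,1]$, $x_i\in\mathcal X$ and $f_i\in\mathcal F_{d,m}$. Suppose that*
$$|f_i(x_i)-f^\star(x_i)|>\gamma,\qquad|f_i(x_j)-f^\star(x_j)|\le\gamma/2\quad(j<i).$$
*Then the sequence has length at most $\bar N(\gamma)$.*

*Proof.* Split the indices into $\lceil4/\gamma\rceil$ classes, on each of which $f^\star(x_i)$ varies by at most $\gamma/4$. Let $W_i$ be the first-layer matrix of $f_i$. For $j<i$ in one class,
$$m\|W_i(x_j-x_i)\|\ge|f_i(x_j)-f_i(x_i)|>\gamma/4 .$$
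Each class is therefore $\gamma/(4m)$-separated. ∎

*Proof of Proposition 1.* In an eluder sequence at scale $\gamma'>\gamma$, each $i$ has at most three predecessors $j$ with $|f_i(x_j)-f^\star(x_j)|>\gamma'/2$. Greedy coloring splits the sequence into four subsequences to which Lemma 4 applies. Hence $\mathfrak e\le4\bar N(\gamma)$.

For uniform Glivenko–Cantelli classes, $\theta^{\rm val}\le4\mathfrak e$ (Foster et al., 2020). This applies to $\mathcal F_{d,m}$, whose members are bounded and $m$-Lipschitz on a compact set.

Now consider Algorithm 1. The function $\eta$ varies by at most $\gamma/32$ on each region. By Hoeffding's inequality, with probability at least $0.95$, the mean of the first $n_0$ labels in every populated region is within $\gamma/16$ of $\eta$ at the representative. Assume this event and the one in step 2.

Then $\eta$ always stays in $V$. Whenever a region is queried, some $f\in V$ differs from $\eta$ by more than $\gamma/4$ at its representative, and by at most $\gamma/8$ at all earlier ones. By Lemma 4, no eligible region remains after at most $\bar N(\gamma/4)$ rounds.

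On each populated region, the interval in step 4 contains every value of $\eta$ and has length below $\gamma$. If it contains $1/2$, abstaining has nonpositive excess cost. Otherwise the prediction is the Bayes label. The remaining regions have total mass at most $\epsilon$. ∎

*Proof of Theorem 5.* All three quantities are monotone in $\mathcal F$. The lower bounds follow from Theorem 3. The upper bounds follow from Proposition 1 and Theorem 4, applied with $\xi/2$. The remaining factors have the form $O_m(1)^d\,\mathrm{poly}(d,1/\gamma)$, which is at most $\gamma^{-\xi d/2}$ once $C$ is large enough. ∎
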